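\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hd}{H_{\mathrm d}}
\newcommand{\x}{\pmb{x}}
\newcommand{\z}{\pmb{z}}
\newcommand{\geo}{\pmb{\gamma}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the best remainder in the Entropy Photon-Number Inequality for a finite-rank input and the vacuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the Entropy Photon-Number Inequality (EPnI) can be strengthened when one input is the vacuum and the other has rank at most $r$. For one mode, we find the best additive remainder up to absolute constant factors, for every rank, input entropy and transmissivity. We also find its exact asymptotics as $r\to\infty$ with the entropy and transmissivity fixed. For any fixed number of modes, fixed transmissivity and finite-energy inputs, we find the limit of the remainder when the input entropy is $\log r-\kappa+o(1)$ with $\kappa>0$. In the same setting, the largest entropy decrease of a state of rank at most $r$ obeys an asymptotic Faber--Krahn law, whose constant comes from the first zero of a Bessel function.
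\end{abstract}

\section{Introduction}

Guha, Erkmen and Shapiro \cite{ges} proposed the Entropy Photon-Number Inequality (EPnI) as a bosonic counterpart of the entropy power inequality. Let independent $n$-mode states $\rho_A$ and $\rho_B$, with annihilation operators $a_l$ and $b_l$, enter a beam splitter of transmissivity $\eta$. Let $\rho_C$ be the state of the output modes $\sqrt\eta\,a_l+\sqrt{1-\eta}\,b_l$. The EPnI reads
\begin{equation}\label{epni}
g^{-1}[S(\rho_C)/n]\ \ge\ \eta\, g^{-1}[S(\rho_A)/n]+(1-\eta)\,g^{-1}[S(\rho_B)/n],
\end{equation}
where $S$ is the von Neumann entropy and $g(N)=(N+1)\log(N+1)-N\log N$. Logarithms are natural, and all states in this paper have finite mean photon number.

Das, Sharma and Muthukrishnan \cite{dsm} studied one mode, with $\rho_B$ the vacuum and $\rho_A$ diagonal in the number basis. They proved \eqref{epni} when $\rho_A$ has two non-zero eigenvalues, and found it to be strict for mixtures of zero and one photon. They also proved $S(\rho_C)>S(\rho_A)+\log\eta$ (compare Ref.~\cite{holevo}), and noticed that the differential form of this bound tightens when only finitely many eigenvalues are non-zero.

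De Palma, Trevisan and Giovannetti \cite{dtg} later proved \eqref{epni} for every one-mode $\rho_A$ and the vacuum. Their work is the closest to ours: they optimize over distributions of finite length and let the length tend to infinity, without a rate of convergence. Another proof is in Ref.~\cite{brk}, and a recent preprint of OpenAI \cite{openai} proves \eqref{epni} in general. Thermal states give equality, so no better bound can depend on the entropies alone. A thermal state of positive entropy has infinite rank, however, so these results do not say how much is gained in the finite-rank cases singled out in Ref.~\cite{dsm}.

This paper determines that gain. From now on, $\rho_B$ is the vacuum and $0<\eta<1$. The largest number that can be added to the right side of \eqref{epni}, given the rank and the entropy, is
\begin{equation}
\Delta^{(n)}_r(\eta,N)\triangleq\inf\left\{g^{-1}[S(\rho_C)/n]-\eta N:\ \operatorname{rank}\rho_A\le r,\ S(\rho_A)=ng(N)\right\}.
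\end{equation}
The eigenvectors of $\rho_A$ are arbitrary. We write $\Delta_r$ when $n=1$.

Theorem \ref{t1} gives $\Delta_r(\eta,N)$ up to absolute constant factors for all values of its three parameters. For example, $\Delta_2$ is of order $\eta(1-\eta)N^2/\log(1+1/N)$, while for a flat spectrum and fixed $\eta$ the remainder grows like $\sqrt r$. Theorem \ref{t2} shows that, for fixed $\eta$ and $N>0$ and $r\to\infty$,
\[
\Delta_r(\eta,N)=(1+o(1))\,\frac{\eta}{\log(1+1/N)}\left(\frac N{N+1}\right)^r .
\]
Theorem \ref{t3} treats $n$ possibly entangled modes, with $n$ and $\eta$ fixed and $r\to\infty$. It gives the limit of $\Delta_r^{(n)}$ when $\log r-ng(N)$ tends to a finite positive number, and it shows that
\begin{equation}\label{bessel}
\inf_{\operatorname{rank}\rho_A\le r}\,[S(\rho_C)-S(\rho_A)]
=n\log\eta+(1+o(1))\,\frac{1-\eta}{2\eta}\,\frac{j_{n-1}^2}{(n!\,r)^{1/n}},
\end{equation}
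where $j_{n-1}$ is the first positive zero of the Bessel function of order $n-1$. For one mode, the EPnI gives the lower bound in \eqref{bessel} only with $\e=2.718\ldots$ in place of $j_0^2=5.783\ldots$. Our proofs do not use Ref.~\cite{openai}.

\section{The beam splitter with a vacuum input}

Until Section \ref{multi}, we take $n=1$, $r\ge2$ and $0<g(N)\le\log r$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to constant factors.

Let $\beta(\nu)\triangleq g'(\nu)=\log(1+1/\nu)$. Both $\nu\beta(\nu)$ and
\begin{equation}\label{logmean}
\frac1{(\nu+1)\beta(\nu)}=\int_0^1\left(\frac\nu{\nu+1}\right)^\theta d\theta
\end{equation}
have positive derivatives. We put
\[
q=\frac N{N+1},\quad p=1-q,\quad \beta=\beta(N),\quad \kappa=\log r-g(N),\quad \tau=\frac{1-\eta}\eta .
\]
Then $q=\e^{-\beta}$ and $p\le\beta\le1/N$, and hence
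\begin{equation}\label{basic}
g(N)\ge1+\log N,\qquad 1\le\e^\kappa\le rp\le\e^{1+\kappa}.
\end{equation}
We shall often use the function $\psi(a,b)\triangleq a\log(a/b)-a+b$, which satisfies
\begin{equation}\label{psi}
(\sqrt a-\sqrt b)^2\ \le\ \psi(a,b)=\int_0^1\frac{(1-\theta)(a-b)^2}{\theta a+(1-\theta)b}\,d\theta\ \le\ \frac{(a-b)^2}b .
\end{equation}

A number-diagonal input with eigenvalues $\x=[x_0,x_1,\ldots]$ gives, at transmissivity $t$, a number-diagonal output with eigenvalues $\z=M_t\x$, where
\[
z_i=\sum_k\Bin(k,t,i)\,x_k,\qquad \Bin(k,t,i)=\binom ki t^i(1-t)^{k-i}.
\]
We have $M_tM_{t'}=M_{tt'}$ and $M_t\geo^\nu=\geo^{t\nu}$, where $\geo^\nu$ is the geometric distribution of mean $\nu$. Let $H$, $H_b$ and $D$ denote the Shannon, binary and relative entropies, and let $h(\x)\triangleq g^{-1}[H(\x)]$. If $\x$ has mean $\mu$, then $g(\mu)-H(\x)=D(\x\|\geo^\mu)\le D(\x\|\geo^\nu)$ for every $\nu$. By the concavity of $g$,
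\begin{equation}\label{maxent}
0\le\mu-h(\x)\le D(\x\|\geo^\nu)/\beta(\mu).
\end{equation}

Let $\mathbb P_r$ be the set of non-increasing probability vectors on $\{0,\ldots,r-1\}$ with positive entropy. By \cite[Theorem V.3]{passive}, among one-mode inputs with a given spectrum, the number-diagonal one with non-increasing eigenvalues has the least output entropy. The same theorem shows that $M_t$ maps $\mathbb P_r$ into itself for $0<t\le1$. Therefore
\begin{equation}\label{reduce}
\Delta_r(\eta,N)=\min\{h(M_\eta\x)-\eta N:\ \x\in\mathbb P_r,\ h(\x)=N\}.
\end{equation}

As in Ref.~\cite{dsm}, we differentiate in the transmissivity. From $t\,dz_i/dt=iz_i-(i+1)z_{i+1}$ we get $t\,dH(\z)/dt=\Theta(\z)$, where $\Theta(\x)\triangleq\sum_{i\ge1}ix_i\log(x_{i-1}/x_i)$. Define
\[
\delta(\x)\triangleq h(\x)\beta[h(\x)]-\Theta(\x),\qquad G(s)\triangleq\frac{h(M_t\x)}t\quad\text{with } t=\frac1{1+s}.
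\]
The variables $s$ and $t$ are related in this way throughout the one-mode sections. Then
\begin{equation}\label{flow}
G'(s)=\frac{\delta(M_t\x)}{\beta[h(M_t\x)]},\qquad h(M_\eta\x)-\eta h(\x)=\eta\int_0^\tau G'(s)\,ds .
\end{equation}
The main step in Ref.~\cite{dtg} is the inequality $\delta\ge0$. We refine it to an identity.

Define $F$ by $F[g(\nu)]=\nu\beta(\nu)$ and $F(0)=0$. Since $F'[g(\nu)]=1-1/[(\nu+1)\beta(\nu)]$, \eqref{logmean} shows that $F''<0$ on $(0,\infty)$. Let $T_k=\sum_{i\ge k}x_i$. For $k$ in the support of $\x$, let $u_k=T_{k+1}/T_k$ and $\nu_k=u_k/(1-u_k)=T_{k+1}/x_k$.

\begin{lemma}\label{identity}
Let $\x\in\mathbb P_r$, $h(\x)=N$ and $\lambda=F'[g(N)]=1-p/\beta$. Then $\delta(\x)=\sum_k(K_k+L_k)$, where $k$ runs over the support of $\x$ and
\begin{align*}
K_k&=x_k\left\{F[g(N)]+\lambda[g(\nu_k)-g(N)]-F[g(\nu_k)]\right\}\ \ge0,\\
L_k&=\sum_{i>k}\psi(x_i,u_kx_{i-1})\ \ge0 .
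\end{align*}
In particular, $G$ is non-decreasing.
\end{lemma}

\begin{proof}
The concavity of $F$ gives $K_k\ge0$. Summing
\[
x_kg(\nu_k)=T_k\log T_k-T_{k+1}\log T_{k+1}-x_k\log x_k
\]
gives $\sum_kx_kg(\nu_k)=H(\x)=g(N)$. Hence $\sum_kK_k=N\beta-\sum_kx_kF[g(\nu_k)]$. Next, $\sum_{i>k}x_i=u_k\sum_{i>k}x_{i-1}$, so
\[
L_k=\sum_{i>k}x_i\log\frac{x_i}{x_{i-1}}+x_kF[g(\nu_k)].
\]
Hence $\sum_kL_k=-\Theta(\x)+\sum_kx_kF[g(\nu_k)]$, and we add the two sums.
\end{proof}

The next lemma shows that $\delta$ detects a tail that falls faster than the geometric one.

\begin{lemma}\label{tail}
Let $\x\in\mathbb P_r$, $h(\x)=N$ and $d_j=(\sqrt{qT_j}-\sqrt{T_{j+1}})_+$. Then
\begin{equation}\label{local}
\delta(\x)\ge jd_j^2/3\qquad\text{for all } j\ge1 .
\end{equation}
If $m\ge1$ and $T_{m+1}\le\frac N{N+2}T_m$, then
\begin{equation}\label{global}
\delta(\x)\ge m\,p^2q^{m+1}/280 .
\end{equation}
\end{lemma}

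\begin{proof}
We can write $K_k=T_kb(u_k)$, where
\[
b(u)=(1-u)[N\beta-\lambda g(N)]+\lambda H_b(u)+u\log u .
\]
Since $b\ge0$ and $b(q)=0$, we have $b'(q)=0$. For $u\le q$,
\[
u\,b''(u)=1-\frac\lambda{1-u}\ge1-\frac\lambda p=\frac1\beta-N\stackrel{a}{\ge}\frac q2,
\]
where $a$ follows from $\beta\le\frac12[1/N+1/(N+1)]$. Thus $b(u)\ge\frac q2\psi(u,q)$ for $u\le q$, and \eqref{psi} gives $qd_k^2\le2K_k$.

Let $k<j$. We may assume that $T_j>0$. The log-sum inequality, applied to the terms with $i>j$, gives
\[
L_k\ge\psi(T_{j+1},u_kT_j)\ge T_j(\sqrt{u_j}-\sqrt{u_k})^2 .
\]
If $u_k<q$, then $T_j\le T_{k+1}\le qT_k$. It follows that
\[
d_j\le\sqrt{T_j}\,(\sqrt q-\sqrt{u_k})_++\sqrt{L_k}\le\sqrt q\,d_k+\sqrt{L_k}\le\sqrt{3(K_k+L_k)} .
\]
Squaring and summing over $k<j$ proves \eqref{local}.

We now have $qd_j^2\le6\delta(\x)/(j+1)$ for all $j\ge0$, and we finish with an estimate of Hardy type. The hypothesis on $T_{m+1}$ implies $d_m\ge p\sqrt{qT_m}/4$. Iterating $\sqrt{qT_j}\le\sqrt{T_{j+1}}+d_j$ from $T_0=1$, we get
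\[
q^{(m+1)/2}\le\frac{4d_m}p+\sum_{j<m}q^{(m-1-j)/2}\sqrt{\frac{6\delta(\x)}{j+1}}
\stackrel{a}{\le}\frac{4(\sqrt3+\sqrt6)}p\sqrt{\frac{\delta(\x)}m},
\]
where $a$ uses \eqref{local}, Chebyshev's sum inequality, $\sum_{i\ge0}q^{i/2}\le2/p$ and $\sum_{j<m}(j+1)^{-1/2}\le2\sqrt m$. This proves \eqref{global}.
\end{proof}

\section{$\rho_A$ has rank at most $r$ and $\rho_B$ is the vacuum state}

Define
\begin{equation}
\sigma=\tau rp^2,\qquad \omega=\min\left\{1,\kappa+\frac1r\right\},\qquad
R=\frac{q^r}\beta\,\min\left\{1,\sqrt\sigma,\frac\sigma\omega\right\}.
\end{equation}

\begin{theorem}\label{t1}
There are absolute constants $c,C>0$ such that, for one mode and all $r\ge2$, $0<g(N)\le\log r$ and $0<\eta<1$,
\[
c\,\eta R\ \le\ \Delta_r(\eta,N)\ \le\ C\,\eta R .
\]
\end{theorem}

The two bounds are Lemmas \ref{lower} and \ref{upper}. We first record three facts. If $r\beta\le A$, then $1\le rp\le r\beta\le A$ and $q^r\ge\e^{-A}$. Hence, with constants depending only on $A$,
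\begin{equation}\label{flatR}
N\asymp r,\qquad R\asymp\min\{r,\sqrt{r\tau},\tau/\omega\}.
\end{equation}
Next, let $Y_L$ be the number of successes in $L$ independent trials with success probability $t$. Conditioning on the time of the $(i+1)$-th success gives
\begin{equation}\label{waiting}
t\sum_{k<L}\Bin(k,t,i)=\Pr\{Y_L>i\}.
\end{equation}
Finally, every $\x\in\mathbb P_r$ is stochastically smaller than the uniform distribution on $\{0,\ldots,r-1\}$, and $M_t$ preserves this order. So, for $\z=M_t\x$ and any non-decreasing function $\varphi$,
\begin{equation}\label{order}
\sum_iz_i\varphi(i)\le\frac1{rt}\,\mathbb E\sum_{i<Y_r}\varphi(i).
\end{equation}

\begin{lemma}\label{lower}
Under the assumptions of Theorem \ref{t1}, $\Delta_r(\eta,N)\ge c\,\eta R$.
\end{lemma}

\begin{proof}
Let $\x$ attain the minimum in \eqref{reduce}, and let $\z=M_t\x$. We first show that
\begin{equation}\label{first}
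\Delta_r(\eta,N)\ge c\,\eta\,\frac{q^r}\beta\min\{1,\sigma\}.
\end{equation}
If $G(\tau)\ge2N$, then $\Delta_r\ge\eta N\ge\eta q^r/\beta$. We may therefore assume that $tN\le h(\z)\le2tN$ whenever $s\le\tau$.

Fix $0<s\le\min\{\tau,1/(rp^2)\}$. Let $q_t,p_t,\beta_t$ be the values of $q,p,\beta$ with $tN$ in place of $N$. Note that $q/q_t=1+ps\le2$. Put
\[
m_0=\frac{r(2+tN)}{2+N},\qquad m=\lceil m_0\rceil-1 .
\]
Since $r\ge N+1$, we have $1<m_0\le r$. Comparing consecutive binomial probabilities, we get for $i\ge m$
\[
z_{i+1}\le\frac{(r-i-1)_+}{(i+1)s}\,z_i\le\frac{tN}{2+tN}\,z_i\le\frac{h(\z)}{2+h(\z)}\,z_i .
\]
Thus \eqref{global} applies to $\z$, and
\[
G'(s)\ \ge\ c\,\frac{m_0p_t^2q_t^{m+1}}{\beta_t}\ \stackrel{a}{\ge}\ c\,\frac{rp^2}\beta\,q_t^{m+1},
\]
where $a$ uses $m_0p_t\ge rp$ and the bound $p_t/\beta_t\ge p/(2\beta)$ from \eqref{logmean}.

We claim that $q_t^{m+1}\ge cq^r$. If $N\le1$, then $q_t^{m+1}\ge q_t^r\ge q^r\e^{-rps}\ge\e^{-2}q^r$. If $N\ge1$, then $q_t\ge1/4$. Using $t\beta_t\le\beta$ and $\beta_t\le1/(tN)$, we also have
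\[
m_0\beta_t=rt\beta_t+\frac{2r(1-t)}{2+N}\beta_t\le r\beta+\frac{2rs}{N(N+2)}\le r\beta+3,
\]
so $q_t^{m+1}\ge\e^{-3}q^r/4$. Hence $G'(s)\ge c\,rp^2q^r/\beta$ in both cases, and integration gives \eqref{first}.

This proves the lemma when $\omega\ge10^{-3}$. Now let $\omega<10^{-3}$. By \eqref{basic}, $N\ge r/4$, so $r\beta\le4$. Fix $0<s\le10^{-6}r$ and put $w=r\omega+\sqrt{rs}\le r/500$. Let $L$ be the number of entries of $\x$ that are at least $1/(2r)$. Then
\[
\kappa=\sum_{k<r}\psi(x_k,1/r)\ge\frac{r-L}{7r}.
\]
For $j=\lfloor tL\rfloor-1$, this gives $tr-j\le t(7\kappa r+2+2s)\le7tw$, and so $j\ge tr/2$.

Let $T_j,u_j,d_j$ now refer to $\z$. The median of $Y_L$ is at least $\lfloor tL\rfloor$ \cite{median}, and $Y_r$ has standard deviation $t\sqrt{rs}$. Hence \eqref{waiting} and \eqref{order} give
\[
z_j\ge\frac1{4rt},\qquad T_j\le\frac{\mathbb E(Y_r-j)_+}{rt}\le\frac{8w}r,\qquad 1-u_j=\frac{z_j}{T_j}\ge\frac1{32tw}.
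\]
Since $h(\z)\ge tr/4$, we have $1/[1+h(\z)]\le(1-u_j)/2$. Therefore
\[
d_j^2\ge\frac{T_j(1-u_j)^2}{16}=\frac{z_j(1-u_j)}{16}\ge\frac c{t^2rw}.
\]
By \eqref{local} and $1/\beta[h(\z)]\ge tr/4$, we get $G'(s)\ge cr/w$. Integrating up to $\tau'=\min\{\tau,10^{-6}r\}$,
\[
\Delta_r(\eta,N)\ge\frac{c\,\eta r\tau'}{r\omega+\sqrt{r\tau'}}\ge c\,\eta\min\{r,\sqrt{r\tau},\tau/\omega\},
\]
and \eqref{flatR} completes the proof.
\end{proof}

The upper bound needs examples. The next lemma estimates their remainder and allows their entropy to exceed $g(N)$. For $\x\in\mathbb P_r$ with $x_{r-1}>0$ and real $v$, let
\[
V(\x,v)\triangleq\sum_{k=1}^rk\,\frac{(x_k-vx_{k-1})^2}{x_{k-1}} .
\]

\begin{lemma}\label{test}
Let $\x\in\mathbb P_r$ have mean $\mu$, $x_{r-1}>0$ and $h(\x)\ge N$. Then, for every real $v$,
\[
\Delta_r(\eta,N)\le\eta\min\left\{\mu-h(\x),\ \frac{\tau(1+\mu)}{\mu\beta(\mu)}V(\x,v)\right\}.
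\]
\end{lemma}

\begin{proof}
The quadratic $V(\x,\cdot)$ is least at $v=\mu/(1+\mu)$, so we take this value. Let $\z=M_t\x$, $v_t=t\mu/(1+t\mu)$ and $y_k=x_k-vx_{k-1}$, with $x_{-1}=0$. On generating functions in a variable $\zeta$, the map $M_t$ replaces $1-\zeta$ by $t(1-\zeta)$. It follows that
\[
z_i-v_tz_{i-1}=\frac{1+\mu}{1+t\mu}\,(M_t\pmb y)_i .
\]
For $i\ge1$, we have $\sum_k\Bin(k,t,i)x_{k-1}/k=tz_{i-1}/i$. By the Cauchy--Schwarz inequality,
\[
(M_t\pmb y)_i^2\le\frac{tz_{i-1}}i\sum_{k=1}^r\Bin(k,t,i)\frac{ky_k^2}{x_{k-1}},
\]
and so $V(\z,v_t)\le t(1+\mu)^2V(\x,v)/(1+t\mu)^2$. Since $h(\z)\le t\mu$,
\[
\delta(\z)\le t\mu\beta(t\mu)-\Theta(\z)=\sum_{i\ge1}i\,\psi(z_i,v_tz_{i-1})\le V(\z,v_t)/v_t .
\]
Using $\beta[h(\z)]\ge\beta(t\mu)$ and then \eqref{logmean}, we get for all $s\ge0$
\[
G'(s)\le\frac{(1+\mu)^2\,V(\x,v)}{\mu(1+t\mu)\beta(t\mu)}\le\frac{(1+\mu)V(\x,v)}{\mu\beta(\mu)} .
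\]
We also have $h(\x)\le G(s)\le\mu$. Choose $t_0=1/(1+s_0)\le1$ with $h(M_{t_0}\x)=N$. Inserting $M_{t_0}\x$ in \eqref{reduce} gives $\Delta_r\le\eta t_0[G(s_0+\tau/t_0)-G(s_0)]$, and both bounds follow.
\end{proof}

\begin{lemma}\label{upper}
Under the assumptions of Theorem \ref{t1}, $\Delta_r(\eta,N)\le C\,\eta R$.
\end{lemma}

\begin{proof}
Let $A$ be a sufficiently large absolute constant. Both of our examples use a non-increasing cutoff $\phi_k\ge0$, for which
\begin{equation}\label{cutoff}
(\phi_{k-1}-\phi_k)^2\le4\phi_{k-1}\left(\sqrt{\phi_{k-1}}-\sqrt{\phi_k}\right)^2 .
\end{equation}

First let $r\beta\ge A$. Put $\tilde q=q\,\e^{1/r}$, and let $\tilde N,\tilde p,\tilde\beta,\tilde\geo$ correspond to $\tilde q$. Then $\tilde\beta\ge\beta/2$, $p/2\le\tilde p\le p$ and $\tilde q^r=\e q^r$. Since $N$ is a convex function of $\beta$ with derivative $-q/p^2$, we have $\tilde N-N\ge q/(rp^2)$. Take
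\[
x_k=\tilde\gamma_k\phi_k/Z,\qquad \phi_k=(1-\tilde q^{\,r-k})_+^2,
\]
where $Z$ normalizes $\x$. We have
\[
\sum_k\tilde\gamma_k(1-\phi_k)^2\le\tilde q^r+4\sum_{k<r}\tilde p\,\tilde q^{\,2r-k}\le5\tilde q^r .
\]
Hence $Z\ge1/2$ and $D(\x\|\tilde\geo)\le\sum_k(x_k-\tilde\gamma_k)^2/\tilde\gamma_k\le20\tilde q^r$.

The mean $\mu$ of $\x$ is at most $\tilde N$, and $\tilde\geo$ has variance $\tilde q/\tilde p^2$. The Cauchy--Schwarz inequality and \eqref{maxent} now give
\[
\tilde N-\mu\le Cq^{(r+1)/2}/p,\qquad \mu-h(\x)\le Cq^r/\beta .
\]
Therefore
\[
\frac{\tilde N-h(\x)}{\tilde N-N}\le Crp\,q^{(r-1)/2}\le Cr\beta\,\e^{-r\beta/4}\le1
\]
when $A$ is large. So $N\le h(\x)\le\mu\le\tilde N$, and $\mu\beta(\mu)/(1+\mu)\ge q\beta/2$. By \eqref{cutoff},
\[
V(\x,\tilde q)\le8r\sum_{k=1}^r\tilde p^3\,\tilde q^{\,2r-k+1}\le Crp^2q^{r+1}.
\]
Lemma \ref{test} gives $\Delta_r\le C\eta(q^r/\beta)\min\{1,\sigma\}\le C\eta R$.

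Now let $r\beta\le A$, so that \eqref{flatR} holds and $\kappa\le\log A$. Take
\[
x_k=\phi_k/Z,\qquad \phi_k=\min\{1,(r-k)_+/\ell\}^2,\qquad \ell=1+\lfloor r(1-\e^{-\kappa})/2\rfloor\ge cr\omega .
\]
Here $Z\ge r-\ell+1\ge\max\{r/2,r\e^{-\kappa}\}$, so $H(\x)\ge\log Z\ge g(N)$. We have $N\le\mu\le r$, and \eqref{cutoff} gives $V(\x,1)\le8/\ell$. By Lemma \ref{test}, $\Delta_r\le C\eta\min\{r,\tau/\omega\}$.

It remains to show that $\Delta_r\le C\eta\sqrt{r\tau}$ when $r\omega\le\sqrt{r\tau}\le r$. At $t=\eta$, the variable $Y_r$ has mean $m=\eta r$ and standard deviation $w=\eta\sqrt{r\tau}\le m$. Moreover, $1=\eta(1+\tau)\le2w$. Let $\x$ be any vector allowed in \eqref{reduce}, and let $\z=M_\eta\x$. The weights $\exp[-(i-m)_+/w]$, $i\ge0$, have sum at most $1+m+w$. Hence
\[
H(\z)\stackrel{a}{\le}\log(1+m+w)+\frac1w\sum_iz_i(i-m)_+
\stackrel{b}{\le}\log(1+m+w)+\frac w{2m},
\]
where $a$ is Gibbs' inequality and $b$ follows from \eqref{order}. Thus $H(\z)\le\log m+4w/m$. By \eqref{basic},
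\[
h(\z)\le\e^{H(\z)-1}\le m/\e+Cw,\qquad \eta N\ge m/\e-\eta(\kappa r+1)\ge m/\e-Cw .
\]
So $\Delta_r\le Cw$, as required.
\end{proof}

\section{$\rho_A$ has fixed entropy and large rank and $\rho_B$ is the vacuum state}

In this regime we can find the exact constant. For the lower bound, we attach a geometric tail to the optimal vector and apply the known inequality to the result.

\begin{theorem}\label{t2}
For one mode, fixed $N>0$ and fixed $0<\eta<1$,
\[
\Delta_r(\eta,N)=(1+o(1))\,\eta\,q^r/\beta\qquad\text{as } r\to\infty .
\]
\end{theorem}

\begin{proof}
Put $\varepsilon=q^r$. The implied constants in this proof may depend on $N$ and $\eta$.

For the upper bound, let $\tilde q=q(1+r^{-2})$, and let $\x$ be the corresponding geometric distribution $\tilde\geo$ conditioned on $k<r$. Then $H(\x)=g(\tilde N)-H_b(\tilde q^r)/(1-\tilde q^r)\ge g(N)$ for large $r$. Also $D(\x\|\tilde\geo)=-\log(1-\tilde q^r)=(1+o(1))\varepsilon$, and the mean of $\x$ tends to $N$. The bound follows from Lemma \ref{test} and \eqref{maxent}.

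For the lower bound, let $\x$ attain the minimum in \eqref{reduce}. Write $\z=M_\eta\x$, $\geo=\geo^{\eta N}$ and $\beta'=\beta(\eta N)$. We first show that
\begin{equation}\label{hell}
\|\sqrt{\z}-\sqrt{\geo}\|_2=O(\sqrt\varepsilon),
\end{equation}
where square roots are taken entrywise.

By \eqref{flow} and the upper bound, there is a $t\in[\eta,1]$ for which $\pmb v=M_t\x$ has $\delta(\pmb v)=O(\varepsilon)$ and $h(\pmb v)=tN+O(\varepsilon)$. Apply Lemma \ref{identity} to $\pmb v$. Since $v_0\ge x_0\ge\e^{-g(N)}$ and $F''<0$, the bound $K_0=O(\varepsilon)$ gives $\nu_0=tN+O(\sqrt\varepsilon)$. The vector $\pmb\alpha=\sqrt{\pmb v}-\sqrt{\geo^{\nu_0}}$ satisfies
\[
\alpha_0=0,\qquad \alpha_i-\sqrt{u_0}\,\alpha_{i-1}=\sqrt{v_i}-\sqrt{u_0v_{i-1}} .
\]
By \eqref{psi}, $(1-\sqrt{u_0})\|\pmb\alpha\|_2\le\sqrt{L_0}=O(\sqrt\varepsilon)$. The map $\nu\mapsto\sqrt{\geo^\nu}$ is locally Lipschitz on $(0,\infty)$, so $\|\sqrt{\pmb v}-\sqrt{\geo^{tN}}\|_2=O(\sqrt\varepsilon)$. The Hellinger distance does not increase under $M_{\eta/t}$, which proves \eqref{hell}.

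Let $\pmb y$ be $\geo^N$ shifted to start at $r$, and put
\[
\tilde\x=(1-\varepsilon)\x+\varepsilon\pmb y,\qquad \pmb w=M_\eta\pmb y,\qquad \tilde\z=M_\eta\tilde\x=(1-\varepsilon)\z+\varepsilon\pmb w .
\]
The supports of $\x$ and $\pmb y$ are disjoint, so $H(\tilde\x)=g(N)+H_b(\varepsilon)$. Hence $h(\tilde\x)=N+\varepsilon(r+1/\beta)+o(\varepsilon)$. By \cite[Theorem 1]{dtg}, which is \eqref{epni} for one mode and the vacuum,
\begin{equation}\label{below}
H(\tilde\z)\ge g[\eta h(\tilde\x)]=g(\eta N)+\eta\beta'\varepsilon(r+1/\beta)+o(\varepsilon).
\end{equation}
On the other hand, $\pmb w$ has mean $\eta(r+N)$, and so
\begin{equation}\label{split}
H(\tilde\z)=(1-\varepsilon)\left[H(\z)+D(\z\|\tilde\z)\right]
+\varepsilon\Big[g(\eta N)+\eta\beta'r+\sum_jw_j\log\frac{\gamma_j}{\tilde z_j}\Big].
\end{equation}

Since $\eta\beta'<\beta$, we can fix $\xi>\eta$ with $\xi\beta'<\beta$. Uniformly in $j\le\xi r$, we have $\varepsilon/\gamma_j\to0$, and then $\tilde z_j/\gamma_j\to1$ by \eqref{hell}. On the set $j>\xi r$, the mass of $\z$ is $o(1)$. The mass $P$ of $\pmb w$ on this set is exponentially small in $r$, because $\pmb w$ is the convolution of $\Bin(r,\eta,\cdot)$ with $\geo$.

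For $j\le\xi r$ we use $\psi(z_j,\tilde z_j)\le\varepsilon^2(w_j+z_j)/\tilde z_j$, which follows from \eqref{psi}. For $j>\xi r$ we use $\psi(z_j,\tilde z_j)\le\varepsilon(w_j+z_j)$, which holds when $\varepsilon\le1/2$. Summing gives $D(\z\|\tilde\z)=o(\varepsilon)$. Splitting the last sum in \eqref{split} at the same point, and using $\tilde z_j\ge\varepsilon w_j$ and the log-sum inequality, we get
\[
\sum_jw_j\log\frac{\gamma_j}{\tilde z_j}\le o(1)+P\log\frac1{\varepsilon P}=o(1).
\]
As $g(\eta N)\le H(\z)$, \eqref{split} yields $H(\tilde\z)\le H(\z)+\eta\beta'\varepsilon r+o(\varepsilon)$. Comparing with \eqref{below}, we get $H(\z)\ge g(\eta N)+\eta\beta'\varepsilon/\beta+o(\varepsilon)$. Applying $g^{-1}$ completes the proof.
\end{proof}

\section{$\rho_A$ has $n$ modes and high entropy and $\rho_B$ is the vacuum state}\label{multi}

The reduction \eqref{reduce} is not available for several modes. Instead, we show that at high entropy the rank acts as a volume in phase space.

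Give $\mathbb C^n$ the measure $d\zeta=\pi^{-n}d^{2n}\zeta$. For a probability density $f$, let
\[
\Hd(f)=-\int f\log f\,d\zeta,\qquad J(f)=\int|\nabla\sqrt f|^2\,d\zeta .
\]
Let $\mathcal B$ be the centered ball of measure one, whose squared radius is $(n!)^{1/n}$. Let $\mathcal F$ be the set of densities $f$ with $\sqrt f$ in the Sobolev space $H^1_0(\mathcal B)$. The minimum of $J$ on $\mathcal F$ is the first Dirichlet eigenvalue of $\mathcal B$, which is $j_{n-1}^2/(n!)^{1/n}$. For a number $\kappa>0$, define
\begin{equation}\label{Lambda}
\Lambda_n(\kappa)\triangleq\min\left\{\tfrac1n\,\e^{\Hd(f)/n-1}J(f):\ f\in\mathcal F,\ \Hd(f)\ge-\kappa\right\}.
\end{equation}

The constraint can be met strictly, since $\sup_{\mathcal F}\Hd=0$. By the Rellich--Kondrachov theorem, a sequence in $\mathcal F$ with bounded $J$ has a subsequence whose square roots converge weakly in $H_0^1$ and strongly in $L^{2+\alpha}$ for some $\alpha>0$. Along it, $\Hd$ is continuous and $J$ is lower semicontinuous. So the minimum is attained. Stam's inequality \cite{stam} says that the expression being minimized is at least one, with equality only for Gaussian densities \cite{carlen}. Hence $\Lambda_n(\kappa)>1$.

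\begin{theorem}\label{t3}
Fix $n\ge1$ and $0<\eta<1$, and consider $n$-mode inputs of finite mean photon number.
\begin{itemize}
\item[(i)] Equation \eqref{bessel} holds as $r\to\infty$.
\item[(ii)] If $r,N\to\infty$ and $\log r-ng(N)\to\kappa\in(0,\infty)$, then
\[
\Delta_r^{(n)}(\eta,N)\ \longrightarrow\ \frac{1-\eta}2\,[\Lambda_n(\kappa)-1]>0 .
\]
\end{itemize}
\end{theorem}

Let $\Phi_t$ be the channel $\rho_A\mapsto\rho_C$ at transmissivity $t$, and put
\[
E(\rho)\triangleq S(\Phi_\eta\rho)-S(\rho)-n\log\eta .
\]
Call $\rho$ \emph{truncated} if its total photon number is bounded. If such a state has eigenvalues $x_k$ and a complete eigenbasis $|\varphi_k\rangle$, let
\[
W_{jk}=\sum_{l=1}^n|\langle\varphi_j|a_l|\varphi_k\rangle|^2,\qquad \I(\rho)\triangleq\sum_{j,k}W_{jk}\,\psi(x_k,x_j)\in[0,\infty].
\]
For a one-mode number-diagonal state, $\I=1-\Theta$. We write $Q_X(\zeta)=\langle\zeta|X|\zeta\rangle$ for the Husimi function of an operator $X$, where $|\zeta\rangle$ is a coherent state.

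The next lemma treats $\I$ as a Fisher information. Data processing for displacements was used in this way in Refs.~\cite{ks,hkv}, with a different metric. The monotonicity argument is the standard one for monotone metrics \cite{petz,lr}.

\begin{lemma}\label{fisher}
For every truncated state $\rho$,
\[
(1-\eta)\,\I(\Phi_\eta\rho)\le E(\rho)\le\tau\,\I(\rho),\qquad J(Q_\rho)\le2\,\I(\rho).
\]
\end{lemma}

\begin{proof}
For $0<\theta<1$, completing the square in each matrix entry gives
\begin{align*}
\|X\|_{\rho,\theta}^2&\triangleq\sum_{j,k}\frac{|\langle\varphi_j|X|\varphi_k\rangle|^2}{\theta x_k+(1-\theta)x_j}\\
&=\sup_Y\left\{2\,\mathrm{Re}\,\tr(Y^\dagger X)-\theta\,\tr(\rho Y^\dagger Y)-(1-\theta)\tr(\rho YY^\dagger)\right\},
\end{align*}
where $Y$ runs over bounded operators and $0/0=0$. By the Kadison--Schwarz inequality, this quantity cannot increase when the same channel or measurement is applied to $\rho$ and $X$. By \eqref{psi},
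\[
\I(\rho)=\sum_l\int_0^1(1-\theta)\,\|[a_l,\rho]\|_{\rho,\theta}^2\,d\theta .
\]
The coherent-state measurement sends $\rho$ to $Q_\rho$ and $[a_l,\rho]$ to $\partial Q_\rho/\partial\bar\zeta_l$. Hence
\[
\I(\rho)\ge\frac12\sum_l\int\frac{|\partial Q_\rho/\partial\bar\zeta_l|^2}{Q_\rho}\,d\zeta=\frac12J(Q_\rho).
\]
Covariance under displacements gives $\Phi_t([a_l,\rho])=\sqrt t\,[a_l,\Phi_t\rho]$, so $t\,\I(\Phi_t\rho)\le\I(\rho)$. Write $\rho_t=\Phi_t\rho$. Since $\Phi_t\Phi_{t'}=\Phi_{tt'}$, the function $t\,\I(\rho_t)$ is non-decreasing.

The state $\rho_t$ is a finite matrix whose entries are polynomials in $\sqrt t$, so its rank is constant outside a finite set of $t$. It satisfies
\[
-t\,\frac{d\rho_t}{dt}=\sum_l\left(a_l\rho_ta_l^\dagger-\tfrac12a_l^\dagger a_l\rho_t-\tfrac12\rho_ta_l^\dagger a_l\right).
\]
Let $x_k$ and $W_{jk}$ refer to $\rho_t$ at a point $t\in(0,1)$ outside that set. If $x_j=0$, positivity forces $\langle\varphi_j|d\rho_t/dt|\varphi_j\rangle=0$, so $W_{jk}x_k=0$ for all $k$. Therefore
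\[
t\,\frac{dS(\rho_t)}{dt}=\sum_{j,k}W_{jk}x_k\log\frac{x_j}{x_k}\stackrel{a}{=}n-\I(\rho_t),
\]
where $a$ uses the commutation relation in the form $\sum_{j,k}W_{jk}(x_j-x_k)=n$. Thus $E(\rho)=\int_\eta^1t\,\I(\rho_t)\,dt/t^2$. Bounding $t\,\I(\rho_t)$ by its values at the two endpoints completes the proof.
\end{proof}

We now replace an arbitrary state of rank at most $r$ by a density on the ball.

\begin{lemma}\label{classical}
Fix $n$ and $\eta$. Let $\rho^{(r)}$ be states of rank at most $r$ with $E(\rho^{(r)})=O(r^{-1/n})$ along a sequence $r\to\infty$. Then there are $f_r\in\mathcal F$ with
\[
\Hd(f_r)=S(\rho^{(r)})-\log r+o(1),\qquad \tfrac\tau2J(f_r)\le r^{1/n}E(\rho^{(r)})+o(1).
\]
\end{lemma}

\begin{proof}
Projecting onto a bounded total photon number and normalizing does not increase the rank or the mean energy. Entropy is continuous on sets of bounded mean energy \cite{winter}. We may therefore assume that $\rho=\rho^{(r)}$ is truncated. Let $\rho_C=\Phi_\eta\rho$ and $f(\zeta)=\eta^nQ_{\rho_C}(\sqrt\eta\,\zeta)$. Then $f\le1$, and Lemma \ref{fisher} gives
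\begin{equation}\label{Jf}
J(f)=\eta J(Q_{\rho_C})\le2E(\rho)/\tau .
\end{equation}

We compare $f$ with the spectrum of $\rho$ in two steps. A star denotes the decreasing rearrangement of a non-negative function, as a function on $[0,\infty)$. This operation does not increase $L^2$ distances. Let $x_k,|\varphi_k\rangle$ and $z_j,|\varphi_j'\rangle$ be the eigenvalues and complete eigenbases of $\rho$ and $\rho_C$. Let $x^*$ and $z^*$ be the rearrangements of the eigenvalues with respect to counting measure.

The matrix $P_{jk}=\langle\varphi_j'|\Phi_\eta(|\varphi_k\rangle\langle\varphi_k|)|\varphi_j'\rangle$ satisfies $\sum_jP_{jk}=1$ and $\sum_kP_{jk}x_k=z_j$. It also satisfies $\sum_kP_{jk}=\eta^{-n}$, because $\Phi_\eta(\mathbb I)=\eta^{-n}\mathbb I$. Hence $\sum_{j,k}P_{jk}\psi(x_k,\eta^nz_j)=E(\rho)$. Regarding $P$ as a measure on pairs $(j,k)$ and using \eqref{psi}, we get
\begin{equation}\label{c1}
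\int_0^\infty\left(\sqrt{x^*(s)}-\sqrt{\eta^nz^*(\eta^ns)}\right)^2ds\le E(\rho).
\end{equation}

Next we use the measure $|\langle\zeta|\varphi'_j\rangle|^2d\zeta$ on pairs $(j,\zeta)$, familiar from the Berezin--Lieb inequality. Its marginals are counting measure and $d\zeta$. Let $X=\sqrt{\rho_C}$, and let $\chi_X$ be its characteristic function. Then
\begin{align}
\big\|\sqrt{z^*}-\sqrt{Q_{\rho_C}^*}\big\|_2^2
&\le2-2\int Q_X\sqrt{Q_{\rho_C}}\,d\zeta
\ \stackrel{a}{\le}\ 2-2\int Q_X^2\,d\zeta\nonumber\\
&\stackrel{b}{=}2\int(1-\e^{-|\zeta|^2})|\chi_X(\zeta)|^2d\zeta
\ \stackrel{c}{\le}\ 2\sum_l\|[a_l,X]\|_2^2\nonumber\\
&=2\sum_{j,k}W_{jk}(\sqrt{z_k}-\sqrt{z_j})^2\le2\,\I(\rho_C)\le\frac{2E(\rho)}{1-\eta}.\label{c2}
\end{align}
Here $W$ refers to $\rho_C$. Step $a$ uses $Q_X^2\le Q_{X^2}$, step $b$ is Plancherel's theorem, and step $c$ uses $1-\e^{-|\zeta|^2}\le|\zeta|^2$ and Plancherel's theorem again.

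Since $f^*(s)=\eta^nQ_{\rho_C}^*(\eta^ns)$, \eqref{c1} and \eqref{c2} give $\|\sqrt{f^*}-\sqrt{x^*}\|_2\le d$, where $d$ is a fixed multiple of $r^{-1/(2n)}$. Put
\[
r'=(1+d)r,\qquad \vartheta=\sqrt{f^*(r')},\qquad u=(\sqrt f-\vartheta)_+ .
\]
The set $\{u>0\}$ has measure at most $r'$. Since $x^*$ vanishes beyond $r$, we have $\vartheta^2(r'-r)\le d^2$. Therefore
\[
\|u^*-\sqrt{x^*}\|_2\le d+\vartheta\sqrt r\le d+\sqrt d .
\]
The density $\tilde f=u^2/\|u\|_2^2$ thus satisfies $J(\tilde f)\le(1+o(1))J(f)$ and $\|\tilde f^*-x^*\|_1=O(\sqrt d)$.

For large $r$, both $\tilde f^*$ and $x^*$ are bounded by $2$ and vanish beyond $2r$. For $a,b\in[0,2]$, we have $|a\log a-b\log b|\le C(|a-b|+r^{-2})\log r$. Hence
\[
\Hd(\tilde f)-S(\rho)=O\big((\sqrt d+1/r)\log r\big)=o(1).
\]
Now take the symmetric decreasing rearrangement of $\tilde f$. This preserves $\Hd$ and does not increase $J$, by the P\'olya--Szeg\H o inequality \cite{ll}. Finally, dilate the ball of measure $r'$ onto $\mathcal B$. This lowers $\Hd$ by $\log r'$ and multiplies $J$ by $(r')^{1/n}$. By \eqref{Jf}, the resulting density has the required properties.
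\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We first construct examples. Call $f\in\mathcal F$ \emph{regular} if $f(\zeta)=\phi(|\zeta|^2)^2$, where $\phi\ge0$ is continuously differentiable and non-increasing, and $f$ vanishes near the boundary of $\mathcal B$. Then
\[
J(f)=\frac4{(n-1)!}\int_0^\infty\phi'(s)^2s^n\,ds .
\]
Every radially non-increasing member of $\mathcal F$ is a limit of regular densities, with convergence of $J$ and $\Hd$. To see this, approximate $-\phi'$ in $L^2(s^nds)$ by non-negative continuous functions with compact support in $(0,(n!)^{1/n})$, integrate, and normalize.

For regular $f$ and real $L\ge1$, let
\[
\rho_L=Z^{-1}\phi\Big(\sum_la_l^\dagger a_l/L\Big)^2 .
\]
The $m$-photon subspace has dimension $\binom{m+n-1}{n-1}$. Taking Riemann sums as $L\to\infty$, we get $Z=(1+o(1))L^n$ and
\begin{equation}\label{rec1}
\operatorname{rank}\rho_L\le L^n\ \text{ for large } L,\qquad S(\rho_L)=n\log L+\Hd(f)+o(1).
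\end{equation}
We have $\psi(a^2,b^2)\le2(b-a)^2$ for $0\le a\le b$. Indeed, the right side minus the left side vanishes at $a=b$ and has derivative $-4\psi(a,b)$ in $a$. By Lemma \ref{fisher},
\begin{align}
E(\rho_L)&\le\frac{2\tau}Z\sum_{m\ge1}m\binom{m+n-1}{n-1}\Big[\phi\Big(\frac{m-1}L\Big)-\phi\Big(\frac mL\Big)\Big]^2\nonumber\\
&=\frac{\tau J(f)+o(1)}{2L}.\label{rec2}
\end{align}

For (i), take $L=r^{1/n}$ and let $f$ approach the minimizer of $J$ on $\mathcal F$, which is radially decreasing. This gives the upper bound in \eqref{bessel}. Lemma \ref{classical}, applied to states within $o(r^{-1/n})$ of the infimum, gives the lower bound.

For (ii), let $E_*$ be the infimum of $E(\rho)$ over states of rank at most $r$ and entropy $ng(N)$. We claim that
\begin{equation}\label{claim}
NE_*\to n\tau\Lambda_n(\kappa)/2 .
\end{equation}
Mix a minimizer in \eqref{Lambda} with a small amount of a member of $\mathcal F$ whose entropy exceeds $-\kappa$. Then symmetrize, and approximate by a regular density. Since $\Hd$ is concave and $J$ is convex, we obtain a regular $f$ with $\Hd(f)>-\kappa$ whose value in \eqref{Lambda} is as close to $\Lambda_n(\kappa)$ as we wish.

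By continuity, we can choose $L$ with $S(\rho_L)=ng(N)$. By \eqref{rec1}, $L=(1+o(1))N\e^{1-\Hd(f)/n}$, and eventually $L^n\le r$. Now \eqref{rec2} gives the upper bound in \eqref{claim}.

For the lower bound, note that $r^{1/n}=(1+o(1))N\e^{1+\kappa/n}$. Lemma \ref{classical}, applied to nearly optimal states, gives $f_r\in\mathcal F$ with $\Hd(f_r)\to-\kappa$ and
\[
\tfrac\tau2\,\e^{-\kappa/n-1}J(f_r)\le NE_*+o(1).
\]
By the compactness noted after \eqref{Lambda}, the lower limit of the left side is at least $n\tau\Lambda_n(\kappa)/2$. This proves \eqref{claim}.

Finally, $g(\eta N+\Delta_r^{(n)})=g(N)+\log\eta+E_*/n$. Since $g(N)=1+\log(N+\frac12)+O(N^{-2})$, we get
\[
\Delta_r^{(n)}(\eta,N)=\frac{\eta NE_*}n-\frac{1-\eta}2+O(1/N),
\]
and (ii) follows from \eqref{claim}.
\end{proof}

\section{Discussion}

For one mode and a vacuum input, Theorem \ref{t1} leaves only an absolute constant factor undetermined in the best remainder that depends on the rank, the entropy and the transmissivity. We have not tried to optimize this factor. When $\log r$ exceeds the entropy by at least one, the theorem takes the simpler form
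\[
\Delta_r(\eta,N)\asymp\frac{q^r}\beta\,\min\{\eta,\ (1-\eta)rp^2\}.
\]
The scale is then set by $q^r$, the weight that the thermal state places beyond its $r$ largest eigenvalues.

For several modes, our results are asymptotic. Theorem \ref{t3} shows that, for fixed $n$ and to leading order, states that are functions of the total photon number are optimal among all inputs of the given rank, entangled or not. It does not cover bounded entropy or a growing number of modes, and part (ii) excludes $\kappa=0$. A multimode version of Lemma \ref{identity} would be a natural route to a bound that is uniform in all parameters. We also leave open the corresponding question when $\rho_B$ is not the vacuum.

\end{document}
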